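# Homogeneous Markov Jump Random C.D.F.'s and the Sensitivity of Their Posterior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how strongly the posterior of a time-homogeneous Markov jump random c.d.f. with bounded jump rate can depend on the sample values. For any sequence of rules which put random weights on the observations, we construct one pseudo-Poisson prior whose posterior reproduces these rules to any prescribed accuracy. This holds for all tie-free samples in prescribed bounded ranges, outside sets of arbitrarily small measure. In the other direction, suppose that the rate of jumps smaller than $u$ is at most a power of $u$, uniformly over states bounded away from 1. Then the posterior cannot contract in the supremum norm at a rate $o(n^{-3/4})$, at any distribution with a positive Lipschitz density on $[0,1]$. At each such distribution, the rate $n^{-3/4}$ is attained by a pseudo-Poisson prior whose jump kernel consists of a bounded measurable density and an atom at 1.

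*Keywords:* pseudo-Poisson process; Markov jump prior; posterior contraction; superefficiency; weighted bootstrap.

## 1 Introduction

A prior on distribution functions determines which features of a sample the posterior can use. Under a neutral to the right prior (Doksum, 1974), the observations beyond $t$ affect the estimate of $F_t$ only through their number. The Markov priors of (Balan, 2004) are free of this restriction. Their jump sub-class was studied in (Balan, 2007), where the posterior transition system is computed and the greater sensitivity to the sample values is put forward as the statistical advantage of the class. We ask how far this sensitivity can go.

We consider the homogeneous processes, which form the first example of (Balan, 2007). Such a process has no access to the time variable. In the pseudo-Poisson case, its jump sizes are even independent of its jump times. One might therefore expect the posterior weight of an observation to depend on little more than its rank. However, the jumps which carry no observation can serve as a clock, and a prior can be designed to consult that clock.

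Our first result is that this mechanism is universal. Take any rule which puts random weights on a sample of size $n$, with no compatibility between different values of $n$. A single pseudo-Poisson prior reproduces it to any prescribed accuracy on tie-free samples, apart from the exceptional samples described in Theorem 3.2.

Our second result measures what remains when very small jumps are polynomially rare, as they are when the jump kernel has a bounded density. We take the sampling distribution to have a positive Lipschitz density on $[0,1]$. The best possible contraction rate at a given distribution is then exactly $n^{-3/4}$. This is also the best accuracy with which all Lipschitz weighting rules can be imitated at that distribution. If one prior has to serve all such distributions with a given lower bound on the density, the best accuracy is exactly $n^{-1/2}$. The lower bounds hold along an infinite set of sample sizes which depends only on the prior. The priors attaining them have bounded jump densities, which we do not claim to be continuous.

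The closest earlier results concern particular kinds of posterior behaviour.

- Inconsistent priors with large support go back to (Freedman, 1963).
- Neutral to the right priors can be inconsistent (Kim, Lee, 2001), and can have any rate $n^{-\alpha}$ with $0<\alpha\le 1/2$ (Kim, Lee, 2004).
- For Gibbs-type priors, the limits found in (De Blasi, Lijoi, Prünster, 2013) are mixtures of the prior guess and the sampling distribution.
- The brittleness theorems of (Owhadi, Scovel, Sullivan, 2015) obtain extreme posterior values at a fixed sample size by varying the prior.

To our knowledge, neither the imitation of arbitrary rules by one fixed prior nor the exponent $3/4$ has appeared before.

Several of our tools are borrowed. Giving overwhelming priority to distributions with fewer atoms is the device of stepwise Bayes arguments (Meeden, Ghosh, Vardeman, 1985). The clock in Section 3 is the approximation operator of (Szász, 1950). Lemma 4.1 uses the normalized maximum likelihood of (Shtarkov, 1987), and is a relative of the fact that a Markov clock needs many steps to be precise (Aldous, Shepp, 1987). The limit on the number of steps comes from comparing the sample sizes $n$ and $2n$ under the same prior.

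Section 2 expresses the posterior in terms of the unobserved jumps. Section 3 proves universality. Section 4 gives the lower bounds and Section 5 the matching examples. Two technical lemmas are proved in the appendix.

## 2 Homogeneous Priors and Hidden Steps

Let $q$ be a Borel kernel on $[0,1]$ such that $q(z;\cdot)$ is concentrated on $(z,1]$, with total mass $\lambda(z)$. As in (Balan, 2007), we assume throughout:

$$(D)\qquad \lambda(z)\le\Lambda<\infty\quad\text{for all } z.$$

Let $F=(F_t)_{t\ge0}$ be the jump process with rates $q$, started at 0. We call its law a *homogeneous prior* if $F_t\to1$ a.s. and if, for each $n$, there are at least $n$ jumps with positive probability. Without the last requirement, large tie-free samples would have no posterior. The prior is *pseudo-Poisson* (of rate one) if $\lambda(z)=1$ for $z<1$, in which case we take $\Lambda=1$.

Let $(Z_j)_{j\ge0}$ be the Markov chain with $Z_0=0$ and kernel $\pi(z;\cdot)=q(z;\cdot)/\Lambda+(1-\lambda(z)/\Lambda)\delta_z$. Let $T_1<T_2<\dots$ be an independent Poisson process of rate $\Lambda$, and $T_0=0$. We realize $F$ by setting $F_t=Z_j$ for $T_j\le t<T_{j+1}$. The $j$-th *step* has size $p_j=Z_j-Z_{j-1}$, and is *null* if $p_j=0$.

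A *sample* will always mean an ordered vector $x=(x_1,\dots,x_n)$ with $0=x_0<x_1<\dots<x_n$. Its spacings are $d_i=x_i-x_{i-1}$. For $k\in\mathbb N_0^n$ we put

$$N_i=i+k_1+\dots+k_i,\qquad |k|=\sum_i k_i,\qquad k!=\prod_i k_i!,\qquad d^k=\prod_i d_i^{k_i}.$$

If $x_i=T_{N_i}$ for all $i$, the steps $N_1,\dots,N_n$ are *observed*. The other steps before $N_n$ are *hidden*, so that the $i$-th spacing contains $k_i$ hidden steps. Define a measure on pairs $(Z,k)$ by

$$W_d(A)=\sum_k \mathcal E\Big[1_A(Z,k)\prod_{i=1}^n p_{N_i}\Big]\frac{(\Lambda d)^k}{k!},\tag{1}$$

and let $M_n(d)$ be its total mass. We will often use the relations

$$\prod_{i=1}^n p_{N_i}\le n^{-n},\qquad \sum_{|k|=j}\frac{(\Lambda d)^k}{k!}=\frac{(\Lambda x_n)^j}{j!}.\tag{2}$$

**Proposition 2.1** *Given that $n$ draws from $F$ are distinct and have ordered values $x$, the pair $(Z,k)$ has law $W_d/M_n(d)$.*

**Proof:** Given $Z$ and $T$, the ordered draws equal $(T_{N_1},\dots,T_{N_n})$ with probability $n!\prod_i p_{N_i}$. With $N_0=0$, the differences $T_{N_i}-T_{N_{i-1}}$ are independent gamma variables, with densities $\Lambda(\Lambda d_i)^{k_i}e^{-\Lambda d_i}/k_i!$. Hence, on the event of no ties, the joint law of $(Z,k,x)$ is $n!\Lambda^ne^{-\Lambda x_n}W_d(dZ,dk)\,dx$. □

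Given $(Z,k,x)$, the hidden times are uniform in their spacings and the times after $x_n$ are Poisson. We denote the resulting posterior by $\mathcal P_x$. Under it, $F_{x_i}=Z_{N_i}$. Since $M_n(d)>0$, any other version agrees with $\mathcal P_x$ for Lebesgue-almost all $x$.

For an absolutely continuous c.d.f. $G$, let $\mathbf P_G$ be the joint law of an ordered sample $X$ of size $n$ from $G$ and a draw from $\mathcal P_X$. We write $\|\cdot\|$ for the supremum norm. The posterior contracts at $G$ at rate $\delta_n$ if $\|F-G\|=O_P(\delta_n)$ under $\mathbf P_G$. We let $\mathcal G$ be the class of c.d.f.'s $G$ on $[0,1]$ whose density $g$ is Lipschitz and strictly positive on $[0,1]$.

The lower bounds will use one of the following two conditions.

$(S)$ For each $b<1$ there are $C,a>0$ such that $q(z;(z,z+u])\le Cu^a$ for all $z\le b$ and $u>0$.

$(M)$ There is $C$ such that $\int q(z;dy)\,q(y;\Gamma)\le C\,q(z;\Gamma)$ for all $z$ and $\Gamma$.

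**Example 1:** We say that a prior has a *bounded jump density* if the restriction of $q(z;\cdot)$ to $(z,1)$ has a Lebesgue density bounded uniformly in $z$. An atom at 1 is allowed. Such priors satisfy $(S)$. So does the neutral to the right prior $F=1-e^{-Y}$, if $Y$ is a homogeneous compound Poisson process whose jump law gives mass $O(u^a)$ to $(0,u]$.

**Example 2:** Let $F=\min(1,Y)$, where $Y$ is compound Poisson with rate one and standard exponential jumps. Then $q(z;dz')=e^{-(z'-z)}1_{\{z<z'<1\}}dz'+e^{-(1-z)}\delta_1(dz')$ for $z<1$, and $(M)$ holds with $C=1$.

## 3 Arbitrary Weighting Rules

Formula (1) is a power series in the spacings with nonnegative coefficients. We first show that essentially any polynomial of this kind can occur, for all $n$ at once.

Let $\Sigma_n=\{u\in[0,1]^n:\sum_i u_i=1\}$. A *scheme* of order $n$ is a finite set $\Omega_n$, whose elements are called *programs*. Each program $\omega$ carries

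- a vector $k(\omega)\in\mathbb N_0^n$,
- a vector $u(\omega)\in\Sigma_n$ with positive entries,
- a coefficient $c(\omega)>0$.

We require $k(\omega)=0$ for at least one program, and we put

$$\nu_d(\omega)=\frac{c(\omega)d^{k(\omega)}}{\sum_{\omega'\in\Omega_n}c(\omega')d^{k(\omega')}}.$$

A program describes a sequence of $n+|k(\omega)|$ steps. The steps with indices $N_1,\dots,N_n$, computed from $k(\omega)$, are *long*. The others are *short*. We write $\|\cdot\|_{\rm var}$ for the total variation norm and $F^{u,x}=\sum_i u_i1_{[x_i,\infty)}$.

**Lemma 3.1** *For each $n\ge2$, let a scheme $\Omega_n$ and numbers $e_n\in(0,1)$, $R_n\in(0,\infty)$ be given. There is a pseudo-Poisson prior with the following property. For every $n\ge2$ and every sample with $x_n\le R_n$, one can couple $F\sim\mathcal P_x$ and $\omega\sim\nu_d$ so that $\|F-F^{u(\omega),x}\|_{\rm var}\le e_n$ with probability at least $1-e_n$.*

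**Proof:** Put $w(\omega)=c(\omega)k(\omega)!/\prod_i u_i(\omega)$. Rescale the coefficients so that $w$ sums to one on each $\Omega_n$. Let $\beta_n>0$ be the sum of $c(\omega)$ over the programs of $\Omega_n$ with $k(\omega)=0$, and let $\theta_n=e_n\beta_ne^{-R_n}/20$. Choose positive numbers $\alpha_n$, $n\ge2$, with sum one, which decrease so fast that

$$\sum_{m>n}\alpha_m\le\theta_n\alpha_n .$$

Let $\ell_m$ be the largest number of steps of a program in $\Omega_m$, and let $\eta_m=\min_{2\le n\le\ell_m}\theta_n\alpha_n$.

For each $\omega\in\Omega_m$, choose a strictly increasing path from 0 to 1 with the steps of $\omega$, subject to three requirements:

- every short step is smaller than $\eta_m$;
- the sizes $u_i'$ of the long steps satisfy $|\prod_i(u_i'/u_i)-1|<e_m/10$;
- $\sum_i|u_i'-u_i|$, plus the total size of the short steps, is smaller than $e_m$.

The vectors of interior points which meet these requirements form a nonempty open set. We can therefore choose the countably many paths successively so that no two share an interior point.

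From 0, the chain $Z$ moves to the first interior point of the path of $\omega\in\Omega_m$ with probability $\alpha_mw(\omega)$. From an interior point it moves to the next point of the same path. From any other state it moves to 1. This defines a pseudo-Poisson prior.

Fix $n$ and a sample with $x_n\le R_n$. We divide the pairs $(Z,k)$ of positive weight into three groups.

(a) $Z$ follows a program of order $m>n$. By (2), the total weight is at most $\theta_n\alpha_ne^{R_n}$.

(b) $Z$ follows a program of order $m\le n$, and a short step is observed. The path has at least $n$ steps, so $\ell_m\ge n$ and $\prod_ip_{N_i}\le\eta_m\le\theta_n\alpha_n$. The total weight is again at most $\theta_n\alpha_ne^{R_n}$.

(c) In the remaining case all $n$ observed steps are long. Then $Z$ follows some $\omega\in\Omega_n$ and $k=k(\omega)$. The weight of this pair is $\alpha_nc(\omega)d^{k(\omega)}\prod_i(u_i'/u_i)$.

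Since $\sum_\omega c(\omega)d^{k(\omega)}\ge\beta_n$, the pair in (c) has posterior probability at least

$$\nu_d(\omega)\frac{1-e_n/10}{1+e_n/5}\ge(1-e_n)\nu_d(\omega).$$

For this pair, $\|F-F^{u(\omega),x}\|_{\rm var}\le e_n$ by the third requirement. □

A *weighting rule* is a sequence of Borel probability kernels $\rho_n(x;\cdot)$ from samples of size $n$ to $\Sigma_n$. Approximating such a rule by schemes gives the first main result.

**Theorem 3.2** *Let $(\rho_n)$ be a weighting rule, and let $\varepsilon_n\in(0,1)$ and $R_n\in(0,\infty)$ be arbitrary. There are a pseudo-Poisson prior and Borel sets $B_n\subset\mathbb R^n$ of Lebesgue measure at most $\varepsilon_n$ with the following property. For every $n\ge2$ and every sample $x\notin B_n$ with $x_n\le R_n$, one can couple $F\sim\mathcal P_x$ and $U\sim\rho_n(x;\cdot)$ so that*

$$\|F-F^{U,x}\|_{\rm var}\le\varepsilon_n\quad\text{with probability at least }1-\varepsilon_n.\tag{3}$$

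*If $\rho_n$ extends weakly continuously to the closed cone $\{0\le x_1\le\dots\le x_n\}$, then $B_n$ can be taken empty.*

**Proof:** Fix $n$ and put $e_n=\varepsilon_n/4$. Cover $\Sigma_n$ by finitely many open $\ell^1$-balls of radius $e_n$ whose centres have positive entries. Let $\mathcal U$ be the set of centres and $(\psi_u)_{u\in\mathcal U}$ a subordinate continuous partition of unity. Then

$$r_u(x)=\int\psi_u(v)\,\rho_n(x;dv)$$

defines a probability vector $r(x)$ on $\mathcal U$. It can be coupled with $\rho_n(x;\cdot)$ at $\ell^1$-distance at most $e_n$.

By the theorems of Lusin and Tietze, there is a continuous map $\tilde r$ from the closed cone to the probability vectors on $\mathcal U$ which agrees with $r$ on $\{x_n\le R_n\}$, outside a set $B_n$ of measure at most $\varepsilon_n$. In the weakly continuous case we take $\tilde r=r$.

For $K>0$, put $y_i(k)=(k_1+\dots+k_i)/K$. For an integer $L$, let $\Omega_n$ consist of the pairs $(k,u)$ with $|k|\le L$, $u\in\mathcal U$ and

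$$c(k,u):=\tilde r_u(y(k))\,K^{|k|}/k!>0.$$

Under $\nu_d$, the $k_i$ are independent Poisson variables with means $Kd_i$, conditioned on $|k|\le L$. Given $k$, the vector $u$ has law $\tilde r(y(k))$.

Before conditioning, $y_i(k)$ has mean $x_i$ and variance at most $R_n/K$. If we take $K$ large and then $L$ large, the law of $u$ is therefore within $e_n$ of $\tilde r(x)$ in total variation, uniformly on $\{x_n\le R_n\}$. It remains to apply Lemma 3.1 and combine the three couplings. □

**Corollary 3.3** *For every weighting rule and all $\varepsilon_n\in(0,1)$, there is a pseudo-Poisson prior with the following property. If the observations are i.i.d. with a density $g$ such that $\int(\log^+t+\log^+g(t))g(t)\,dt<\infty$, then almost surely the coupling (3) exists for all large $n$.*

**Proof:** Take $R_n=e^n$, and decrease $\varepsilon_n$ until $\sum_n n!\,e^{n^2}\varepsilon_n<\infty$. By the moment condition, almost surely for all large $n$, the first $n$ observations and the values of $g$ at them are at most $e^n$. On this event the ordered sample has density at most $n!\,e^{n^2}$. By the Borel–Cantelli lemma, it falls in $B_n$ only finitely often. □

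**Remark 1:** The uniform law on $\Sigma_n$ gives the Bayesian bootstrap of (Rubin, 1981). Multinomial weights give the ordinary bootstrap. One may also take for $U_1,\dots,U_{n-1}$ the increments over the spacings of any estimator, or of a draw from any other posterior, and give the remaining mass to $x_n$. The rule may even alternate between such procedures with the parity of $n$.

**Remark 2:** The prior can be given full weak support. Add to each $\Omega_n$ programs with $k=0$ whose vectors $u$ form a $1/n$-net of $\Sigma_n$ in $\ell^1$. If their coefficients are small enough, $\nu_d$ changes arbitrarily little, uniformly in $d$.

## 4 The Lower Bounds

The preceding construction used many hidden steps of very small size. We now show that precision requires many hidden steps, and that under $(S)$ their supply is limited.

Fix a smooth function $h$ on $[0,1]$ which is positive on $(1/4,3/4)$, vanishes elsewhere, and satisfies $|h'|\le1/2$. For $s\in[0,1]$, put

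$$\tau_s(t)=t+sh(t),\qquad G^s=G\circ\tau_s^{-1}.$$

If $G\in\mathcal G$, then $G^s\in\mathcal G$, and $\tau_s$ maps a sample from $G$ to a sample from $G^s$.

Let $H=\sum_{i:\,x_i\le7/8}k_i$. The index set in this sum does not change when $x$ is replaced by $\tau_sx$. Let $A_n$ be the set of samples in $(0,1)$ which have all spacings at most $1/8$ and contain a point of $[3/8,5/8]$.

**Lemma 4.1** *Let $G_0\in\mathcal G$. There is a constant $C$, depending only on $G_0$ and $h$, such that for every homogeneous prior, $x\in A_n$, $K\ge1$, $\sigma\in(0,1]$ and $\delta>0$,*

$$\int_0^\sigma\mathcal P_{\tau_sx}\big(\|F-G_0\|\le\delta,\ H\le K\big)\,ds\le C\delta\big(1+\sqrt{K\sigma}\big).$$

**Proof:** The spacings of $\tau_sx$ are $d_i(1+sh_i)$, where $|h_i|\le1/2$, and $h_i=0$ if $x_i>7/8$. Let $\mu$ be the restriction of $W_d$ to $\{H\le K\}$; we may assume $\mu\ne0$. Put

$$f_k(s)=\sum_ik_i\log(1+sh_i),\qquad\psi(s)=\log\int e^{f_k(s)}d\mu .$$

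Under $\mathcal P_{\tau_sx}(\,\cdot\mid H\le K)$, the law of $(Z,k)$ is $e^{f_k(s)-\psi(s)}\mu$.

On $\{H\le K\}$ we have $|f_k'|\le K$ and $|f_k''|\le K$. Now $\psi'$ is a mean of $f_k'$, and $\psi''$ is a mean of $f_k''$ plus a variance. Hence $|\psi'|\le K$ and $\psi''\ge-K$. So $\psi'(s)+Ks$ is non-decreasing, and grows by at most $3K$ on $[0,\sigma]$.

Let $J=\lceil\sqrt{K\sigma}\rceil$. Choose at most $2J$ points $s_j$, including $0$ and $\sigma$, which divide $[0,\sigma]$ into intervals of length at most $\sigma/J$, on each of which $\psi'(s)+Ks$ grows by at most $3K/J$. On each interval, the oscillation of $f_k'-\psi'$ is at most $5K/J$.

A maximum point of $f_k-\psi$ on $[0,\sigma]$ is either an endpoint or a zero of the derivative. The maximum therefore exceeds the value at some $s_j$ by at most $5K\sigma/J^2\le5$. It follows that

$$\int\sup_{s\le\sigma}e^{f_k(s)-\psi(s)}\,d\mu\le e^5\sum_j\int e^{f_k(s_j)-\psi(s_j)}\,d\mu\le2e^5J.\tag{4}$$

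Pick $x_m\in[3/8,5/8]$. Under $\mathcal P_{\tau_sx}$, the event $\|F-G_0\|\le\delta$ implies $|Z_{N_m}-G_0(\tau_sx_m)|\le\delta$. The derivative of $s\mapsto G_0(\tau_sx_m)$ is bounded below by a positive constant. For fixed $(Z,k)$, the last inequality thus holds on a set of $s$ of measure at most $C\delta$. Fubini's theorem and (4) complete the proof. □

For $b<1$, let $H_b$ be the number of hidden steps $j$ with $Z_{j-1}\le b$. The idea of the next lemma is as follows. Under $(S)$, many very small hidden steps are improbable. Many larger ones could accommodate $n$ further observations at too low a cost.

**Lemma 4.2** *For every homogeneous prior satisfying $(S)$, there is an infinite set $\mathcal N\subset\mathbb N$ with the following property. For each $b<1$ there is $B$ such that, for every $G\in\mathcal G$,*

$$\mathbf P_G(H_b>Bn)\longrightarrow0\qquad(n\to\infty,\ n\in\mathcal N).$$

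**Proof:** Let $V_n=-\log M_n(1/n,\dots,1/n)$, which is finite. By (2), $V_n\ge n\log n-\Lambda$. Since $V_n/n\to\infty$, the set

$$\mathcal N=\{n:V_{2n}\ge2V_n\}$$

is infinite. Put $L=\lceil4V_n/\log n\rceil$. Then $L\ge n$ for large $n$, and $L\log\log n=o(V_n)$. By (2), whenever $x_n\le1$ and $n$ is large,

$$W_d(|k|>L)\le e^\Lambda(e\Lambda/L)^L\le e^{-2V_n}.\tag{5}$$

We first bound the normalizing constant from below. By (5), the restriction of $W_{(1/n,\dots,1/n)}$ to $\{|k|\le L\}$ has mass at least $e^{-V_n}/2$. Let $\bar k_i$ be the mean of $k_i$ under this restriction, once normalized. These numbers are non-random, and $\sum_i\bar k_i\le L$. By Jensen's inequality,

$$M_n(d)\ge\tfrac12\exp\Big(-V_n-\sum_i\bar k_i\log^+\frac1{nd_i}\Big).$$

Under $G$, the event $nd_i\le t$ has probability at most $t\sup g$. The sum in the exponent therefore has expectation $O(L)=o(V_n)$. Together with the usual bound for the largest spacing, this shows that with probability tending to one

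$$M_n(d)\ge e^{-1.1V_n}\quad\text{and}\quad\max_id_i\le(\log n)^2/n.\tag{6}$$

Fix a sample in $(0,1)$ satisfying (6), and put $\eta=e^{-V_n/(2n)}$. There are three kinds of hidden steps.

*Case 1: null steps.* Given $F$, their times form a Poisson process of intensity $\Lambda-\lambda(F_t)$, independent of the observations. For almost every $x$, the posterior mean of their number before $x_n$ is thus at most $\Lambda$. The posterior probability that there are more than $n$ of them is at most $\Lambda/n$.

*Case 2: steps of size in $(0,\eta]$ which start in $[0,b]$.* Let $C,a$ be the constants in $(S)$, and let $B'\ge5/a$ be an integer. Consider the pairs with $|k|\le L$ and at least $B'n$ such hidden steps. These steps are among the first $n+L$. By (2), the Markov property and a union bound, the weight of these pairs is at most

$$e^\Lambda\,2^{n+L}(C\eta^a/\Lambda)^{B'n}=\exp\big(-aB'V_n/2+o(V_n)\big)\le e^{-2V_n}.$$

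*Case 3: steps larger than $\eta$.* Suppose that $|k|\le L$ and that at least $n$ hidden steps are of this kind. Declare the first $n$ of them to be observed. This produces a vector $k'\in\mathbb N_0^{2n}$, with observed indices $N_1',\dots,N_{2n}'$, such that

$$|k'|=|k|-n,\qquad k'!\le k!,\qquad\prod_{i\le n}p_{N_i}\le\eta^{-n}\prod_{i\le2n}p_{N_i'}.$$

For a given $Z$, each $k'$ arises from at most $\binom{2n}{n}\le4^n$ vectors $k$. When $2n\ge\Lambda$, (6) gives

$$(\Lambda d)^k\le(2\log^2n)^L\,(\Lambda/2n)^{|k'|}.$$

Hence the weight of these pairs is at most

$$4^n\eta^{-n}(2\log^2n)^L\,e^{-V_{2n}}=\exp\big(V_n/2-V_{2n}+o(V_n)\big).$$

For large $n\in\mathcal N$, this is at most $e^{-1.4V_n}$.

The bounds in (5), Case 2 and Case 3 are all $o(M_n(d))$, by (6). The lemma follows with $B=B'+2$. □

The two lemmas combine into the second main result.

**Theorem 4.3** *Consider a homogeneous prior, and let $G,G_0\in\mathcal G$.*

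*(i) If $(S)$ holds and $\delta_n=o(n^{-3/4})$, then $\mathbf P_G(\|F-G_0\|\le\delta_n)\to0$ along the set $\mathcal N$ of Lemma 4.2. In particular, the posterior does not contract at $G$ at any rate $o(n^{-3/4})$.*

*(ii) If $(S)$ holds and $\delta_n=o(n^{-1/2})$, then $\int_0^1\mathbf P_{G^s}(\|F-G_0\|\le\delta_n)\,ds\to0$ along $\mathcal N$.*

*(iii) If $(M)$ holds and $\delta_n=o(n^{-1/2})$, then $\mathbf P_G(\|F-G_0\|\le\delta_n)\to0$ as $n\to\infty$.*

**Proof:** Let $E_n=\{\|F-G_0\|\le\delta_n,\ H\le K\}$, where $K=K_n$ will be chosen below. A sample from $G$ lies in $A_n$ with probability tending to one. Lemma 4.1 gives

$$\frac1\sigma\int_0^\sigma\mathbf P_{G^s}(E_n)\,ds\le o(1)+\frac{C\delta_n}{\sigma}\big(1+\sqrt{K\sigma}\big).\tag{7}$$

The density $g^s$ of $G^s$ is bounded below and differs from $g$ by $O(s)$, uniformly. Therefore $\int g^2/g^s\le1+Cs^2$. By the Cauchy–Schwarz inequality,

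$$\mathbf P_G(E_n)^2\le e^C\,\mathbf P_{G^s}(E_n)\qquad\text{for }0\le s\le n^{-1/2}.\tag{8}$$

Assume $(S)$. Take $b=(1+G_0(7/8))/2$ and $K=Bn$, with $B$ from Lemma 4.2. For large $n$, the event $\|F-G_0\|\le\delta_n$ implies $H\le H_b$, so it is contained in $E_n\cup\{H_b>Bn\}$.

With $\sigma=n^{-1/2}$, the right side of (7) is $o(1)+O(\delta_nn^{3/4})$. Together with (8) and Lemma 4.2, this proves (i). With $\sigma=1$, it is $o(1)+O(\delta_nn^{1/2})$. We obtain (ii) by applying Lemma 4.2 to each $G^s$ and using dominated convergence.

Now assume $(M)$, with constant $C$. As kernels, $\pi^jq\le(1+C/\Lambda)^jq$. An observed step is not null, and $p_{N_i}\le Z_{N_i}-Z_{N_{i-1}}$. For every $k^*\in\mathbb N_0^n$ and every Borel set $\Gamma\subset[0,1]^n$, it follows that

$$W_d\big(k=k^*,\ (Z_{N_i})_{i\le n}\in\Gamma\big)\le\frac{((\Lambda+C)d)^{k^*}}{k^*!}\,W_d\big(k=0,\ (Z_i)_{i\le n}\in\Gamma\big).\tag{9}$$

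Hence $\mathcal P_x(|k|>K)\le\sum_{j>K}(\Lambda+C)^j/j!$ when $x_n\le1$. Part (iii) follows from (7) and (8) with $K=n^{1/2}$ and $\sigma=n^{-1/2}$. □

**Remark 1:** Condition $(S)$ cannot be omitted from (i) or (ii). Apply Theorem 3.2, with $R_n=1$ and $\varepsilon_n=1/n$, to the continuous rule $U_i=G_0(x_i)-G_0(x_{i-1})$ for $i<n$, $U_n=1-G_0(x_{n-1})$. The resulting prior has $\|F-G_0\|=O_P(n^{-1}\log n)$ under every $G\in\mathcal G$.

**Remark 2:** Part (iii) is sharp, by Example 2. There, (9) bounds the posterior law of $(F_{x_i})_{i\le n}$ by $e^2$ times its conditional law given $k=0$, when $x_n\le1$. Given $k=0$, the increments are Dirichlet$(2,\dots,2)$ on the event $Z_n=1$. On the complement, their density is at most $e$ times that of the first $n$ coordinates of a Dirichlet$(2,\dots,2,1)$ vector. Thus $\max_i|F_{x_i}-i/n|=O_P(n^{-1/2})$, and the posterior contracts at rate $n^{-1/2}$ at every $G\in\mathcal G$.

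## 5 Bounded Jump Densities

We now show that parts (i) and (ii) of Theorem 4.3 are sharp. In view of Lemma 4.2, we must use programs with $O(n)$ short steps.

Put $\epsilon=1/100$. A scheme of order $n$ is *admissible* if $\#\Omega_n\le2^{n^3}$ and every program satisfies $2^{-n^3}\le c(\omega)\le2^{n^3}$, $\min_iu_i(\omega)\ge n^{-2}$ and

$$k_{n-j+1}+\dots+k_n\le\epsilon j\qquad(1\le j\le n).\tag{10}$$

In particular, $k_n=0$ and $|k|\le\epsilon n$. The first lemma below realizes admissible schemes by a bounded density. The second shows that they can measure the sample accurately. Both are proved in the appendix.

**Lemma 5.1** *Let admissible schemes $\Omega_n$ be given for all large $n$. There is a pseudo-Poisson prior, with jump density bounded by 1, for which $F\sim\mathcal P_x$ and $\omega\sim\nu_d$ can be coupled so that*

$$\max_i\big|F_{x_i}-(u_1(\omega)+\dots+u_i(\omega))\big|\le2n2^{-n}$$

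*with probability tending to one, uniformly over the samples with $x_n\le1$.*

The law $\nu_d$ does not involve the vectors $u(\omega)$, so we leave them unspecified in the next statement. In it, $X$ is a sample from $G$ and, given $X$, the program $\omega$ is drawn from $\nu_d$.

**Lemma 5.2** *(i) For each $G\in\mathcal G$ there are admissible schemes, for all large $n$, and vectors $y(\omega)\in\mathbb R^n$ such that $\|y(\omega)-X\|=O_P(n^{-3/4})$. Moreover, every program satisfies*

$$\max_i\big|y_i(\omega)-G^{-1}(i/(n+1))\big|\le Cn^{-1/2}\log n.\tag{11}$$

*(ii) For each $g_*\in(0,1]$ there are admissible schemes, for all large $n$, and vectors $y(\omega)$ such that $\|y(\omega)-X\|=O_P(n^{-1/2})$ for every $G\in\mathcal G$ with $g\ge g_*$.*

A *Lipschitz rule* is a sequence of maps $\varphi_n:\mathbb R^n\to\{0\le z_1\le\dots\le z_n=1\}$ which are Lipschitz for the supremum norms, with a constant independent of $n$. The coordinate $\varphi_{n,i}(x)$ is the desired value of the c.d.f. at $x_i$.

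**Theorem 5.3** *Let $(\varphi_n)$ be a Lipschitz rule, and put $\Delta_n=\max_i|F_{X_i}-\varphi_{n,i}(X)|$.*

*(i) For each $G\in\mathcal G$ there is a pseudo-Poisson prior with a bounded jump density such that $\Delta_n=O_P(n^{-3/4})$ under $\mathbf P_G$.*

*(ii) For each $g_*\in(0,1]$ there is such a prior with $\Delta_n=O_P(n^{-1/2})$ under $\mathbf P_G$, for every $G\in\mathcal G$ with $g\ge g_*$.*

*For any $G_0\in\mathcal G$, both statements also hold with $\|F-G_0\|$ in place of $\Delta_n$.*

**Proof:** Take the schemes of Lemma 5.2 and set, with $\varphi_{n,0}=0$,

$$u_i(\omega)=(1-1/n)\big[\varphi_{n,i}(y(\omega))-\varphi_{n,i-1}(y(\omega))\big]+n^{-2}.$$

The partial sums of $u(\omega)$ are within $1/n$ of $\varphi_n(y(\omega))$. Under the coupling of Lemma 5.1, we therefore have $\Delta_n\le C\|y(\omega)-X\|+2/n$ with probability tending to one. This proves (i) and (ii).

For the last assertion, take $\varphi_{n,i}(y)=G_0(\max_{j\le i}y_j)$ for $i<n$, and $\varphi_{n,n}=1$. By monotonicity and the bound for the largest spacing, $\|F-G_0\|$ and $\Delta_n$ differ by $O_P(n^{-1}\log n)$. □

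Theorems 4.3 and 5.3 show that the best contraction rate at any $G\in\mathcal G$ is exactly $n^{-3/4}$. This is so both among all homogeneous priors satisfying $(S)$ and among those with a bounded jump density. The rule used at the end of the proof also shows that neither exponent in Theorem 5.3 can be improved. For (ii), take $g_*\le2/3$, so that the family $(G^s)$ built from the uniform distribution is included.

**Remark 1:** The prior which attains $n^{-3/4}$ at $G$ still learns other distributions. Take $G_0=G$ in the proof above. By (11) and Lemma 5.1, $\max_i|F_{x_i}-i/n|\le Cn^{-1/2}\log n$ with posterior probability tending to one, uniformly over samples in $(0,1]$. So the same posterior contracts at rate $n^{-1/2}\log n$ at every absolutely continuous distribution on $[0,1]$.

**Remark 2:** Our jump densities store information in the binary digits of the state, and are only Borel measurable. We do not know whether the rate $n^{-3/4}$ can be reached with a continuous density.

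## A Appendix

**Proof of Lemma 5.1:** We use only the orders $n\ge n_0$, where $n_0$ is sufficiently large. Put $\eta_n=2^{-n^7}$ and $\gamma_n=3\epsilon n^8$.

*The states.* A program $\omega\in\Omega_n$ has $\ell=n+|k(\omega)|$ steps. The last of them will be a jump to 1. The *labels* of order $n$ are the pairs $(\omega,j)$ with $1\le j<\ell$. There are fewer than $2^{n^4-n}$ of them, and we assign them distinct nonzero binary words of length $n^4$.

The $n$-th *block* of $z\ge0$ consists of its binary digits in positions $n^7+1,\dots,n^7+n^4$ after the point. The blocks occupy disjoint positions. Call the $n$-th block *active* if it is the word of a label of order $n$. For $\omega\in\Omega_n$, let $\Gamma(\omega,j)$ be the set of $z$ whose $n$-th block is the word of $(\omega,j)$ and which have no later active block.

These Borel sets are pairwise disjoint, over all orders, and do not contain 0. A set of order $n$ has period $\eta_n$. By the independence of the digits, it fills a fraction $\mu_n\in[2^{-n^4-1},2^{-n^4}]$ of each period, where $\mu_n$ depends only on $n$.

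*The kernel.* For $j<\ell$, let $I(\omega,j)=(0,\eta_n]$ if step $j$ is short. Let $I(\omega,j)=(u_i,u_i+2^{-n}]$ if it is the $i$-th long step. Both lengths are multiples of $\eta_n$. We define the jump density at $z'<1$ as follows.

- From $z=0$, it equals a constant $a(\omega)$ on $I(\omega,1)\cap\Gamma(\omega,1)$, for each program $\omega$ of each order.
- From $z\in\Gamma(\omega,j-1)$, where $2\le j<\ell$, it equals 1 on $(z+I(\omega,j))\cap\Gamma(\omega,j)$.
- It vanishes in all other cases.

All the remaining probability is given to the point 1.

During the first $\ell-1$ steps of a program, the state is at most $1-u_n+2n2^{-n}<1$. So step $j$, for $2\le j<\ell$, is carried out with conditional probability exactly $\mu_n|I(\omega,j)|$. The probability of completing $\omega$ is therefore

$$a(\omega)\,\eta_n^{|k|}\,2^{-n(n-1)}\mu_n^{\ell-1}.$$

We choose $a(\omega)$ so that this equals $2^{-\gamma_n}c(\omega)k!/\prod_iu_i$. Admissibility gives $\log_2a(\omega)\le-3\epsilon n^8+\epsilon n^8+O(n^5)<0$. Thus the density is bounded by 1, and the kernel is well defined.

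*The main terms.* Consider the pairs $(Z,k)$ for which $Z$ completes some $\omega\in\Omega_n$ and $k=k(\omega)$. They satisfy the inequality in the lemma. Their observed steps have sizes $u_i(1+O(n^32^{-n}))$. So their weight, for a given $\omega$, is

$$2^{-\gamma_n}c(\omega)d^{k(\omega)}(1+o(1)),$$

uniformly in $\omega$ and $d$. Some program has $k(\omega)=0$, so these weights sum to at least $2^{-\gamma_n-n^3-1}$. It suffices to show that all other pairs together have weight $o(2^{-\gamma_n-n^3})$.

*The other terms.* In any other pair of positive weight, $Z$ carries out an initial part of some $\omega\in\Omega_m$ and then jumps to 1. Let $t$ be the number of observed short steps.

Before the jump to 1, at least $n-1-t$ and at most $m-1$ long steps have been made. In particular, $t\ge n-m$. By (10), at most $\epsilon(m-n+1+t)$ short steps of $\omega$ are left undone. Dividing the probability of completion by the probabilities of the undone steps, we see that this initial part has probability at most

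$$2^{-\gamma_m+\epsilon m^7(m-n+1+t)+O(m^5)}.$$

The product of the observed steps is at most $\eta_m^t$. Summation over $\omega$, the length of the initial part, $t$ and $k$ costs a factor $2^{O(m^3)}$, by (2). Hence order $m$ contributes at most $\max_t2^{-\gamma_n+\Phi+O(m^5)}$, where

$$\Phi=\gamma_n-\gamma_m+m^7\big[\epsilon(m-n+1+t)-t\big].$$

We claim that $\Phi\le-\epsilon m^7$ in all cases.

*Case 1: $m>n$.* We have $\gamma_n-\gamma_m\le-3\epsilon m^7(m-n)$, and the bracket is at most $2\epsilon(m-n)$.

*Case 2: $m=n$.* If $t=0$, the observed steps are the first $n-1$ long steps and the jump to 1. Since $k_n(\omega)=0$, this is a main term. So $t\ge1$, and the bracket is at most $(2\epsilon-1)t$.

*Case 3: $m<n$.* Here $1\le n-m\le t\le\epsilon m$. Hence $\gamma_n-\gamma_m\le24\epsilon(1+\epsilon)^7m^7t\le0.26\,m^7t$, and the bracket is at most $(\epsilon-1)t$.

This proves the claim, and shows that only orders $m\ge n/(1+\epsilon)$ contribute. Their total weight is at most

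$$2^{-\gamma_n}\sum_{m\ge n/(1+\epsilon)}2^{-\epsilon m^7+O(m^5)}=o\big(2^{-\gamma_n-n^3}\big).\qquad\square$$

**Proof of Lemma 5.2:** Put $\bar x_i=G^{-1}(i/(n+1))$ and $X_0=\bar x_0=0$. For $0\le i<i'\le n$, $m=i'-i$ and $t>0$, we have

$$P\Big(|(X_{i'}-X_i)-(\bar x_{i'}-\bar x_i)|>\frac{t\sqrt m}{n}\Big)\le Ce^{-c\min(t^2,\,t\sqrt m)},\tag{12}$$

with constants depending only on $G$.

To see this, note that for the uniform distribution (12) is Bernstein's inequality for a binomial variable. In general, $X_{i'}-X_i$ is the corresponding uniform increment multiplied by the mean of $(G^{-1})'$ between the two uniform order statistics. This mean is a bounded Lipschitz function of its two endpoints. Each endpoint deviates from its expectation by more than $t/\sqrt m$ with probability at most $Ce^{-ct^2}$. This gives (12).

Let $v=\lceil n^{1/4}\rceil$. By the uniform case of (12), with probability tending to one,

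$$X_n-X_{n-j}\le\frac{2j}{n\min g}\qquad(v\le j\le n).\tag{13}$$

In both constructions we put $k_i=0$ for $i>n-v$, so that (10) needs checking only for $j\ge v$. We will use Chernoff's bound in the following form. A Poisson variable, or a sum of independent indicators, with mean at most $\epsilon j/2$ exceeds $\epsilon j$ with probability at most $e^{-\epsilon j/6}$. The sum of these bounds over $j\ge v$ tends to zero.

*Part (ii).* Let $K=\epsilon g_*n/4$. The programs are the vectors $k$ which satisfy (10) and vanish for $i>n-v$. We take

$$c(k)=K^{|k|}/k!,\qquad y_i(k)=(k_1+\dots+k_i)/K.$$

These schemes are admissible for large $n$. The law $\nu_d$ is that of independent Poisson variables with means $Kd_i$, $i\le n-v$, conditioned on (10). By (13) and Chernoff's bound, the conditioning event has probability tending to one, and can be ignored.

Kolmogorov's inequality gives $\max_{i\le n-v}|y_i-X_i|=O_P(K^{-1/2})$. By (13), the last $v$ indices add an error $O_P(v/n)$. This proves (ii).

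*Part (i).* Let $n'=n-v$ and $l_*=\lfloor0.6\log_2n\rfloor$. For $0\le l\le l_*$, the *cells* of level $l$ are the index sets

$$\{\lfloor jn'/2^l\rfloor+1,\dots,\lfloor(j+1)n'/2^l\rfloor\},\qquad0\le j<2^l.$$

Their sizes are within a factor 2 of $m_l=n2^{-l}$. For a cell $I=\{i+1,\dots,i'\}$ of level $l$, put $D_I=\sum_{j\in I}d_j$ and $\bar D_I=\bar x_{i'}-\bar x_i$. Then $\bar D_I$ is of order $2^{-l}$. For a small constant $\kappa>0$, put

$$b_l=\lceil\sqrt{m_l}\,\rceil,\qquad r_l=\lceil\kappa2^{-l/4}\sqrt{m_l}\,\rceil.$$

For large $n$, we have $r_l\ge\kappa n^{1/20}$ and $b_lr_l\le4\kappa2^{-l/4}m_l$.

The scheme is obtained by expanding the polynomial

$$\prod_I\big(1+(D_I/\bar D_I)^{b_l}\big)^{r_l}$$

in the spacings. Here and below, $l$ denotes the level of $I$. Explicitly, a program is a family $(j_I,k^I)_I$ with $0\le j_I\le r_l$, $k^I\in\mathbb N_0^I$ and $|k^I|=b_lj_I$. We set

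$$k(\omega)=\sum_Ik^I,\qquad c(\omega)=\prod_I\binom{r_l}{j_I}\bar D_I^{-b_lj_I}\frac{(b_lj_I)!}{k^I!},$$

and retain the programs which satisfy (10).

For small $\kappa$, $\sum_Ib_lr_l\le n$. Hence $1\le c(\omega)\le e^{O(n\log n)}$, and there are at most $(n+1)^{n(l_*+1)}$ programs. So the schemes are admissible for large $n$.

Before conditioning on (10), the law $\nu_d$ makes the cells independent. The variable $j_I$ is binomial with parameters $r_l$ and $\theta_I$, where

$$\log\frac{\theta_I}{1-\theta_I}=b_l\log\frac{D_I}{\bar D_I}.$$

Given $j_I$, the vector $k^I$ is multinomial with probabilities $d_i/D_I$.

By (12), with probability tending to one, $D_I\ge\bar D_I/2$ for all cells. Assume this and (13). Given the $j_I$, the left side of (10) is then a sum of independent indicators, with mean at most

$$\sum_lC\,2^lb_lr_l\,(X_n-X_{n-j})\le C'\kappa j\qquad(j\ge v).$$

Here $C'$ depends only on $G$. We fix $\kappa$ so that $C'\kappa\le\epsilon/2$. By Chernoff's bound, the conditioning can again be ignored.

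We estimate $D_I$ by

$$\hat D_I=\bar D_I\Big(\frac{j_I}{r_l-j_I}\Big)^{1/b_l},$$

with $\hat D_I=\bar D_I$ if $j_I\in\{0,r_l\}$. Consider the event that, for all cells,

$$\Big|\log\frac{D_I}{\bar D_I}\Big|\le A\sqrt{\frac{l+1}{m_l}}\quad\text{and}\quad\Big|\frac{j_I}{r_l}-\theta_I\Big|\le A\sqrt{\frac{l+1}{r_l}}.\tag{14}$$

Apply (12) and Hoeffding's inequality, with a union bound over the $2^l$ cells of each level. This shows that the lower limit in $n$ of the probability of (14) tends to one as $A\to\infty$.

On this event, $\min(\theta_I,1-\theta_I)\ge\frac12e^{-2A\sqrt{l+1}}$. Since $r_l\ge\kappa n^{1/20}$, the second bound in (14) is of smaller order than this, uniformly in $l$. The mean value theorem applied to $\log(\theta/(1-\theta))$ gives, for large $n$,

$$|\hat D_I-D_I|\le C\,2^{-l}\,\frac{A\sqrt{l+1}\;e^{2A\sqrt{l+1}}}{b_l\sqrt{r_l}}\le C_A\,n^{-3/4}2^{-l/9}.\tag{15}$$

In the last inequality we used $b_l\sqrt{r_l}\ge\sqrt\kappa\,n^{3/4}2^{-7l/8}$.

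Finally, for $1\le i\le n$, let $i^-$ be the largest right endpoint of a cell of level $l_*$ which does not exceed $i$. Put $i^-=0$ if there is none. The set $\{1,\dots,i^-\}$ is a disjoint union of cells, at most one from each level. Summing over these cells, define

$$y_i(\omega)=\sum_I\hat D_I+\bar x_i-\bar x_{i^-}.$$

By (15), the sum differs from $X_{i^-}$ by $O_P(n^{-3/4})$, uniformly in $i$. Also $i-i^-=O(n^{2/5})$. So (12) with $t=\log^2n$ shows that $X_i-X_{i^-}$ and $\bar x_i-\bar x_{i^-}$ differ by $O_P(n^{-4/5}\log^2n)$, uniformly in $i$. Therefore $\|y(\omega)-X\|=O_P(n^{-3/4})$.

For every program, $|\log(\hat D_I/\bar D_I)|\le(\log n)/b_l$. Hence $|\hat D_I-\bar D_I|\le C2^{-l/2}n^{-1/2}\log n$. Summing over the levels gives (11). □
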